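# A Linear Law: The Shape of Generalization of Fully Trained ReLU Networks under Norm-based Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang, Chen, Rosasco and Liu related the test risk of random features regression to the norm of the estimator, and conjectured that the resulting U-shaped curve persists in more complex models. We determine this relationship for two-layer ReLU networks in which both layers are trained to a global minimum with weight decay $\lambda$. In every fixed dimension $d\ge2$, along the variance-dominated part of the learning curve and short of interpolation,
$$\text{excess test risk}=(1+o(1))\,\frac3d\,\lambda\cdot\text{path norm}.$$
The constant does not depend on the input density, the target, the noise level or the width. We also obtain deterministic equivalents for the risk and the norm separately, and a scaling law in the norm with an exact leading constant. For teacher networks the curve is U-shaped and turns at the norm of the teacher. The main tool is a Weyl-type limit theorem for the local Gaussian width of the path-norm ball.

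## 1 Introduction

Plotted against the number of parameters, the test risk can descend twice [2]. The norm of the weights is an older measure of capacity, and among norms the path norm [3] correlates particularly well with generalization in experiments [4]. For neural networks, however, the theory of the path norm consists mainly of upper bounds and minimax rates. These do not say what risk a trained network of a given norm actually has.

Wang et al. [1] gave a precise answer for random features models (RFMs), where the first layer is frozen. They derived deterministic equivalents of the norm, found an affine relation between risk and norm for over-parameterized interpolators, and argued that a U-shape replaces double descent. Their experiments suggest a similar picture for trained networks under the path norm, and they conjectured that the behavior is universal. Their method needs an estimator that is linear in the labels, which fails once the features are learned. This leads to our question:

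> *When both layers of a ReLU network are trained, does the norm still determine the test risk, and by what formula?*

### 1.1 Contributions and findings

We treat the ReLU network itself, with no linearization and no Gaussian model for its features. The inputs may have any bounded density with bounded support.

| Type | Result | Target | Conclusion |
|---|---|---|---|
| Deterministic equivalence | Proposition 3.1 | – | limit of the local Gaussian width |
| | Theorem 3.2 | bounded | equivalents of risk and norm |
| Relationship | Theorem 4.1 | teacher network | U-shape |
| | Corollary 4.2 | bounded | linear law and scaling law |

- **The risk can be read from the weights.** In the variance-dominated regime, the risk $\mathcal R$ and the path norm $\mathcal N$ satisfy $\mathcal R\sim\frac3d\lambda\mathcal N$. Evaluating the right side needs neither data nor the noise level.
- **The scaling law is increasing in the norm.** The risk is asymptotic to a constant times $\mathcal N^{2d/(2d+3)}n^{-(d+3)/(2d+3)}$. For targets of finite path norm this covers all risk levels strictly between the minimax rate and order one.
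- **The curve is U-shaped.** For a teacher of norm $N_*$, the risk decreases in the norm below $N_*$ and increases above it.
- **The width drops out.** The formulas hold for all widths well above an effective dimension $D\ll n$. In this range, networks with fewer parameters than samples and networks with more lie on the same curve.

The results are asymptotic in $n$ with $d$ fixed. They concern global minimizers, Gaussian label noise, and predictions clipped at a constant level. They do not cover exact interpolation.

**Notations:** As in [1], calligraphic $\mathcal R,\mathcal N$ are random and upright $\mathsf R,\mathsf N$ are deterministic. We write $a\sim b$ if $a/b\to1$ in probability, and $a\ll b$ if $a/b\to0$. The empirical measure of the inputs is $P_n$, and $\langle f,g\rangle_n=P_n(fg)$. Constants $c,C$ may depend on the fixed data of the problem, but not on $n,p,\lambda$.

### 1.2 Related work

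**Path-norm regularization:** Weight decay on two-layer ReLU networks is equivalent to a convex problem with a path-norm penalty [3, 5, 6]. Over a path-norm ball, the minimax rate $n^{-(d+3)/(2d+3)}$ is attained up to logarithms [6, 7]; see [8] for recent extensions. Siegel and Xu [9] found the order of the metric entropy of this ball, and our multiscale decomposition follows theirs. These results give orders of magnitude. The linear law requires asymptotics with a leading constant, at each fixed target.

**Precise results with feature learning:** Sharp high-dimensional asymptotics are available for quadratic activations [10]. Defilippis et al. [11] relate the risk of quadratic and diagonal networks to the spectrum of their weights, using a heuristic extension of state evolution. Scaling laws in the norm along training are studied in [12]. We are not aware of a published deterministic equivalent for the risk or norm of fully trained ReLU networks in the nonparametric regime.

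**Techniques:** Local Gaussian widths govern convex least squares [13]. Cutting a problem into nearly independent cells, up to perturbations of small asymptotic size, is the classical route to Weyl laws [14]. A one-dimensional analogue of our limit is the energy of the taut string around Brownian motion [15]. We also use the intertwining of shearlets and wavelets by the Radon transform [16], and the degrees-of-freedom argument for the lasso [17].

## 2 Preliminaries

Write $\tilde x=(x,1)$. A network of width $p$ is $f(x)=\sum_{j\le p}a_j(w_j\cdot\tilde x)_+$ with $w_j\in\mathbb R^{d+1}$. Its path norm is $\mathrm{pn}(f)=\sum_j|a_j||w_j|$. Let $\hat f$ be any measurably chosen global minimizer of
$$\frac1n\sum_{i=1}^n(y_i-f(x_i))^2+\lambda\sum_{j=1}^p\big(a_j^2+|w_j|^2\big).\tag{1}$$
Rescaling a neuron shows that $|\hat a_j|=|\hat w_j|$. Fix $M>\|f_*\|_\infty$, where $f_*$ is the target, and let $[\,\cdot\,]_M$ denote clipping to $[-M,M]$. The norm and the excess test risk are
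$$\mathcal N=\mathrm{pn}(\hat f)=\|\hat a\|_2^2,\qquad\mathcal R=\big\|[\hat f]_M-f_*\big\|_{L^2(P)}^2 .$$

We identify functions with their values on the sample, in the Euclidean space $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$. Let $K$ be the convex hull of the *atoms* $\pm(w\cdot\tilde x)_+$ with $|w|=1$. Its gauge is $\|\cdot\|_K$ and its polar is $K^\circ$. When the width is unrestricted, the fitted values of (1) are
$$\hat u=\mathrm{prox}(y):=\arg\min_u\big\{\|y-u\|_n^2+2\lambda\|u\|_K\big\}=y-\mathrm{proj}_{\lambda K^\circ}(y),\tag{2}$$
and $\mathcal N=\|\hat u\|_K$. The map $\mathrm{prox}$ is odd, monotone and 1-Lipschitz.

The weight decay defines a resolution and an effective dimension,
$$h=(\lambda\sqrt n/\sigma)^{2/3},\qquad D=h^{-d},$$
where $\sigma^2$ is the noise variance.

## 3 Deterministic equivalents for fully trained networks

**Assumption 1 (Data).** The dimension $d\ge2$ is fixed. The inputs are i.i.d. from a law $P$ with a bounded density $\rho$ supported in $[-A,A]^d$. The labels are $y_i=f_*(x_i)+\varepsilon_i$, where $f_*$ is bounded and the $\varepsilon_i$ are i.i.d. $N(0,\sigma^2)$, independent of the inputs, with $\sigma>0$.

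We begin with the geometric result, proved in Appendix B.

**Proposition 3.1 (Weyl law for the path-norm ball).** *Under Assumption 1 there is $c_0\in(0,\infty)$, depending only on $P$, with the following property. Let $W$ be a standard Gaussian vector of $(\mathbb R^n,\langle\cdot,\cdot\rangle_n)$. If $h\to0$ and $nh^d\to\infty$, then in probability*
$$h^{-3/2}\,\mathbb E_W\sup\big\{\langle W,f\rangle_n:\ f\in K,\ \|f\|_n\le h^{(d+3)/2}\big\}\to c_0 .$$

Define
$$c_P=\frac9{d^2}\Big(\frac{d\,c_0}{d+3}\Big)^{2(d+3)/3},\qquad\mathsf R=c_P\frac{\sigma^2D}{n},\qquad\mathsf N=\frac{d\,\mathsf R}{3\lambda}.\tag{3}$$
The bias is controlled by $\mathsf B_\lambda=\inf_g\{\|g-f_*\|_{L^2(P)}^2+\lambda\,\mathrm{pn}(g)\}$, where $g$ ranges over all networks.

**Assumption 2 (Variance-dominated regime).** $1\ll D\ll n$, $\ \mathsf B_\lambda\ll D/n$, and $p\gg D$.

If $f_*$ is an $L^2(P)$ limit of networks of bounded path norm, the conditions on $\lambda$ hold whenever
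$$n^{-(d+3)/(2d)}\ll\lambda\ll\lambda_c:=n^{-(d+3)/(2d+3)} .$$
The regime is nonempty for every bounded target. Indeed, $D\ge1$ gives $\mathsf B_\lambda\le\mathsf B_{\sigma/\sqrt n}$, which tends to zero by universal approximation.

**Theorem 3.2 (Deterministic equivalence of $\mathcal R$ and $\mathcal N$).** *Under Assumptions 1 and 2,*
$$\mathcal R\sim\mathsf R,\qquad\|\hat f-f_*\|_n^2\sim\mathsf R,\qquad\mathcal N\sim\mathsf N .$$

The proof is in Appendices C and D.

**Remark:** The ratio of $\mathsf R$ to $\mathsf N$ has a short explanation. On pure noise, training lowers the objective by exactly the in-sample risk. The derivative of the optimal objective in $\lambda$ is $2\mathcal N$. Proposition 3.1 makes the gain asymptotically proportional to $\lambda^{-2d/3}$, so $2\lambda\mathsf N=\frac{2d}3\mathsf R$, and $c_P$ cancels. Bounds up to constant factors could not be differentiated in this way.

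## 4 Characterization of learning curves

### 4.1 The shape of the curve

Call $f_*=\sum_{j\le k}a_j^*(w_j^*\cdot\tilde x)_+$, with $|w_j^*|=1$, a *teacher* if its hyperplanes $\{w_j^*\cdot\tilde x=0\}$ are distinct and each meets the interior of $\operatorname{supp}P$. Put $N_*=\sum_j|a_j^*|$ and
$$\mathsf A(b)=\inf\{\|g-f_*\|^2_{L^2(P)}:\mathrm{pn}(g)\le b\}.$$

**Theorem 4.1 (U-shaped learning curve).** *Let Assumption 1 hold, let $f_*$ be a teacher, and let $M>N_*\max_{\operatorname{supp}P}|\tilde x|$.*

*(i) If $\lambda\gg\lambda_c$ and $p\ge n$, then $\mathcal N\le N_*+o_{\mathbb P}(1)$ and $\mathcal R=\mathsf A(\mathcal N)+o_{\mathbb P}(1)$. The function $\mathsf A$ decreases strictly to $0$ on $[0,N_*]$.*

*(ii) If $n^{-(d+3)/(2d)}\ll\lambda=O(\lambda_c)$ and $p\gg D$, then $\mathcal R\sim\mathsf R$ and $\mathcal N-N_*\sim\mathsf N$. In particular, $\mathcal R\sim\frac3d\lambda(\mathcal N-N_*)$.*

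**Remark:** The proof is in Appendix E. In (ii), eliminating $\lambda$ makes the risk proportional to $(\mathcal N-N_*)^{2d/(2d+3)}$, so the curve turns at $N_*$. The theorem does not resolve the shape inside the window $\mathcal N=N_*+o(1)$.

### 4.2 Formulas for the ascending branch

Theorem 3.2 and (3) give the following at once.

**Corollary 4.2 (Linear law and scaling law).** *Under Assumptions 1 and 2,*
$$\mathcal R\sim\frac3d\,\lambda\,\mathcal N,\qquad\mathcal R\sim c_P^{\frac3{2d+3}}\Big(\frac{3\mathcal N}d\Big)^{\frac{2d}{2d+3}}\Big(\frac{\sigma^2}n\Big)^{\frac{d+3}{2d+3}} .$$

**Remark:** The slope agrees with that of RFMs. Take eigenvalues $k^{-\alpha}$, infinite width, and an effective dimension that is large but $o(n)$. The variance formulas and integral approximations of [1] then give a risk-to-norm ratio of $(\alpha-1)\lambda$, in our normalization of the loss. ReLU features on the $d$-sphere have $\alpha=(d+3)/d$ [5], which gives $3\lambda/d$ again. This fits the observation in [1] that the path norm of a trained network behaves like the second-layer norm of an RFM. The proofs do not use this comparison.

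## 5 Conclusion and future work

For fully trained two-layer ReLU networks in the variance-dominated regime, the path norm and the weight decay determine the test risk to first order. Together with the U-shape for teachers, this establishes the picture conjectured in [1] in a model with feature learning. We leave open the value of $c_P$, the rate of convergence, the regime $D\gtrsim n$, non-Gaussian noise, and deeper networks.

## A Preliminary results on Gaussian widths

We use Gaussian concentration, the Gaussian Poincaré inequality and Dudley's entropy bound freely. Sets $E,E',E_j$ are compact, convex, symmetric subsets of a Euclidean space with standard Gaussian vector $W$. For a family $(f_v)$, let $K(f)$ be the convex hull of the $\pm f_v$.

Put $r=D^{-1/2}$ and
$$Z(E)=\sup\{\langle W,f\rangle:f\in E,\ \|f\|\le r\},\qquad\omega(E)=\mathbb E_WZ(E).$$
Since $Z(E)$ is $r$-Lipschitz in $W$, its variance is at most $1/D$.

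Let $H(E,\epsilon)$ be the logarithm of the least number of $\epsilon$-balls covering $E$. Fix $q\in(\frac{2d}{d+2},2)$ and define
$$\tau(E)=\sup_{0<t\le1}\frac{t^qH(E,tr)}D,\qquad e_s(E)=D^{s/2-1}\sup_{\epsilon>0}\epsilon^sH(E,\epsilon).$$
Then $\tau\le e_s$ for $s\le q$, and $\tau$ does not increase on passing to subsets or orthogonal projections. Moreover,
$$\tau(E+E')\le4\tau(E)+4\tau(E'),\qquad\tau(bE)\le b^q\tau(E)\ \ (b\ge1),\qquad\omega(E)\le C\sqrt{\tau(E)}.$$

**Lemma A.1.** *Let $0<s<2$.*

*(a) If $(f_v)$ has at most $\beta D$ members, each of norm at most $a$, then $e_s(K(f))\le C_sa^s\beta^{1-s/2}$.*

*(b) $e_s(\sum_jE_j)^{1/(1+s)}\le\sum_je_s(E_j)^{1/(1+s)}$.*

*Proof.* (a) Let $N$ be the number of vectors. It suffices to consider $\epsilon<a$; put $k=\lceil a^2/\epsilon^2\rceil$. By Maurey's sampling argument, each point of the hull is within $\epsilon$ of an average of $k$ elements of $\{0,\pm f_v\}$. Hence $H\le\log\binom{2N+k}k\le C_sk^{s/2}N^{1-s/2}$.

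(b) Cover $E_j$ at a radius $\epsilon_j$ proportional to $e_s(E_j)^{1/(1+s)}$, with $\sum_j\epsilon_j=\epsilon$, and add the entropies. ∎

A summand of small entropy hardly changes $\omega$, even if its diameter is large.

**Lemma A.2.** *If $\tau(E')\le\eta\le1$, then $\omega(E+E')\le\omega(E)+C\eta^{1/4}(1+\omega(E))$.*

*Proof.* Let $t=\eta^{1/4}$. Cover $E'$ by at most $\exp(\eta t^{-q}D)$ balls of radius $tr$, with centers $g_m$. Let $Y_m$ be the supremum of $\langle W,f+g\rangle$ over $f\in E$ and $g\in E'$ with $\|g-g_m\|\le tr$ and $\|f+g\|\le r$. Discard the indices for which no such pair exists.

For such a pair, $f+g_m$ lies in the set $A_m$ of points of $E+g_m$ with norm at most $(1+t)r$. The set $(A_m-A_m)/2$ lies in $E$ and in the centered ball of that radius. By the symmetry of $W$, it has the same Gaussian width as $A_m$. This width is therefore at most $(1+t)\omega(E)$.

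By Dudley's bound, the term $g-g_m$ contributes at most $C\sqrt\eta$ to $\mathbb EY_m$. Each $Y_m$ is $r$-Lipschitz, so
$$\mathbb E\max_mY_m\le(1+t)\omega(E)+C\sqrt\eta+\sqrt{2\eta t^{-q}}.\qquad∎$$

**Lemma A.3.** *Let $(f_v)$ and $(f'_v)$ have at most $C_1D$ members, of norm at most $C_1$, with $\sum_v\|f_v-f'_v\|^2\le\delta D$. Then $\tau(K(f-f'))$ and $|\omega(K(f))-\omega(K(f'))|$ are bounded by a function of $(C_1,\delta)$ that vanishes as $\delta\to0$.*

*Proof.* At most $\sqrt\delta D$ differences have norm above $\delta^{1/4}$. Apply Lemma A.1(a) separately to these and to the others. Then use $K(f)\subset K(f')+K(f-f')$, the same inclusion with the families exchanged, and Lemma A.2. Both widths are bounded in terms of $C_1$, by Lemma A.1(a). ∎

## B Proof of the Weyl law

Put $K_h=h^{-3/2}K$. Proposition 3.1 says that $\omega(K_h)\to c_0$.

### B.1 Reduction to finitely many scales

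We use $d$ charts. In chart $i$, write $x=(x',t)$, where $t$ is the $i$-th coordinate. For $\theta\in\mathbb R^d$ set
$$\ell_\theta(x)=t-\theta\cdot(x',1),\qquad\psi_\theta=\nu(\theta)(\ell_\theta)_+,\qquad\nu(\theta)=(1+|\theta|^2)^{-1/2}.$$
Each $\psi_\theta$ is an atom. Let $\Theta=[-1,1]^{d-1}\times[-dA,dA]$. On $[-A,A]^d$, every atom is an affine function with bounded coefficients, possibly plus one $\pm\psi_\theta$ with $\theta\in\Theta$. To see this, choose the chart of the largest input weight and use $(-z)_+=z_+-z$. All families below range over the $d$ charts, and we suppress that index.

Let $I_k$ be multilinear interpolation in $\theta$ on the grid $2^kh\mathbb Z^d$. We use $k\le k_0$, where $2^{k_0}h\in(\frac12,1]$. For bounded $x$ and $v$, and mesh $\gamma=2^kh$,
$$|\psi_v(x)-(I_k\psi)_v(x)|\le C\gamma\,\mathbf 1\{|\ell_v(x)|\le C\gamma\}+C\gamma^2.\tag{4}$$
Indeed, $\theta\mapsto\psi_\theta(x)$ is Lipschitz, and it is smooth on any cell where $\ell_\theta(x)$ keeps its sign.

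Let $\mathcal S$ be the event that every slab of width $\gamma\ge h$ has $P_n$-measure at most $C\gamma$. The relative Vapnik–Chervonenkis inequality gives $P_n\le2P+C\log n/n$ on all slabs, with probability at least $1-n^{-2}$. Since $h\ge n^{-1/2}$ for large $n$, we have $\mathbb P(\mathcal S)\ge1-n^{-2}$.

Fix an integer $L\ge1$. For $v\in\Theta\cap2^{-L}h\mathbb Z^d$ define
$$m_v=h^{-3/2}\big(\psi_v-(I_L\psi)_v\big).$$
There are at most $C_LD$ of these. Given $x$, at most $C_Lh^{1-d}$ of them satisfy $|\ell_v(x)|\le C_Lh$. Hence (4) gives
$$\sum_vm_v(x)^2\le C_LD\ \text{ on }[-2A,2A]^d,\qquad\|m_v\|_{L^2([-2A,2A]^d)}\le C_L,\qquad\|m_v\|_n\le C_L\ \text{ on }\mathcal S.\tag{5}$$

**Lemma B.1.** *The following hold on $\mathcal S$ for large $n$.*

*(a) $\tau(K_h)\le C$.*

*(b) Given $\eta>0$, for every large fixed $L$ there is $E$ with $\tau(E)\le\eta$, $\ K_h\subset K(m)+E$ and $K(m)\subset K_h+E$.*

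*(c) Given $\eta>0$ and a finite set of unit vectors, let $\mathcal O$ be a small enough neighborhood of that set. Then the hull $K_{\mathcal O}$ of the atoms with $w\in\mathcal O$ satisfies $\tau(h^{-3/2}K_{\mathcal O})\le\eta$.*

*Proof.* Let $E_k$ be the symmetric hull of the vectors $h^{-3/2}(\psi_v-(I_k\psi)_v)$, for $v\in2^{k-1}h\mathbb Z^d$ within distance $\sqrt d$ of $\Theta$. Since $I_{k-1}I_k=I_k$, we have $h^{-3/2}(I_{k-1}\psi-I_k\psi)_\theta\in E_k$ for $\theta\in\Theta$.

The set $E_k$ has at most $C2^{-kd}D$ generators. By (4), their norms are at most $C2^k$ for $k\le0$, and at most $C2^{3k/2}$ for $k\ge0$. Fix $0<s<\frac{2d}{d+3}$. Lemma A.1(a) and the choices of $q$ and $s$ give
$$e_q(E_k)\le C2^{-c|k|}\quad(k\le0),\qquad e_s(E_k)\le C2^{-ck}\quad(k\ge0).$$
The vectors $h^{-3/2}(I_{k_0}\psi)_\theta$ and the rescaled affine parts lie in the hull $E_{\rm top}$ of $O(1)$ vectors of norm $O(h^{-3/2})$. By the same lemma, $e_s(E_{\rm top})\to0$. Telescoping, and applying Lemma A.1(b) to negative and positive levels separately, proves (a).

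For (b), write
$$\psi=(\psi-I_{-L}\psi)+(I_{-L}\psi-I_L\psi)+I_L\psi .$$
After multiplication by $h^{-3/2}$, the outer terms lie in $\sum_{k\le-L}E_k$ and in $E_{\rm top}+\sum_{k>L}E_k$. Both sets have $\tau\le C2^{-cL}+o(1)$. The middle term is a convex combination of vectors of the form $m_v$. Those whose index $v$ lies outside $\Theta$ number $o(D)$ and have bounded norms, so their hull has $\tau=o(1)$. This proves the first inclusion. The second follows from the definition of $m_v$.

For (c), let $\mathcal O$ have radius $\varrho$. The same inclusion then involves only $(C_L\varrho^d+o(1))D$ of the $m_v$. Choose $L$ and then $\varrho$, and apply Lemma A.1(a). ∎

### B.2 Existence of the limit

Fix $\eta>0$. By Lemmas B.1 and A.2, we can fix $L$ so that $|\omega(K_h)-\omega(K(m))|\le\eta$ on $\mathcal S$ for large $n$. We now modify the family $(m_v)$ three times, controlling each change by Lemma A.3. Note that $\omega(K(m))$ depends only on the Gram matrix of the family.

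**Step 1: from the sample to the population.** Let $\hat\Sigma$ and $\Sigma$ be the Gram matrices of $(m_v)$ in $L^2(P_n)$ and $L^2(P)$. By (5),
$$\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le\frac1nP\Big[\big(\textstyle\sum_vm_v^2\big)^2\Big]\le C_L\frac{D^2}n .$$
The Powers–Størmer inequality [18] bounds $\|\hat\Sigma^{1/2}-\Sigma^{1/2}\|_F^2$ by the trace norm of $\hat\Sigma-\Sigma$. That norm is at most $\sqrt{C_LD}\,\|\hat\Sigma-\Sigma\|_F=o_{\mathbb P}(D)$. Apply Lemma A.3 to the columns of the two square roots. At a cost $o_{\mathbb P}(1)$, we may use the family $(\sqrt\rho\,m_v)$ in $L^2(\mathbb R^d)$.

**Step 2: freezing the density.** Choose a continuous $\phi$ supported in $[-2A,2A]^d$, with $|\phi|\le\|\sqrt\rho\|_\infty$ and $\|\phi-\sqrt\rho\|_2$ small. By (5),
$$\sum_v\|(\phi-\sqrt\rho)m_v\|_2^2\le C_LD\|\phi-\sqrt\rho\|_2^2 .$$
So we may use $(\phi m_v)$ at a cost of at most $\eta$.

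Write $v=hz$. Let $z_j$ be the corners of a cell of $2^L\mathbb Z^d$ containing $z$, and let $\pi_j$ be the interpolation weights. Put
$$V_z(x',t)=t_+-\sum_j\pi_j\big(t-(z_j-z)\cdot(x',1)\big)_+ .$$
We have $\sum_j\pi_jz_j=z$. Thus, for bounded $x'$, the function $V_z$ is bounded and vanishes when $|t|>C_L$. It is $2^L$-periodic in $z$, so only finitely many $V_z$ occur. Expanding $\nu$ around $v$ gives, uniformly on bounded sets,
$$m_v(x)=\nu(v)h^{-1/2}V_z\big(x',\ell_v(x)/h\big)+O(h^{1/2}).$$

Define a unitary map $S_v$ of $L^2(\mathbb R^d)$ and functions $G_{\theta,z}$ by
$$(S_vG)(x)=h^{-1/2}G\big(x',\ell_v(x)/h\big),\qquad G_{\theta,z}(x',t)=\nu(\theta)\,\phi\big(x',\theta\cdot(x',1)\big)V_z(x',t).$$
By the uniform continuity of $\phi$, the map $\theta\mapsto G_{\theta,z}$ is continuous into $L^2$, and
$$\|\phi m_v-S_vG_{\theta,z}\|_2\to0\quad\text{uniformly over }|\theta-v|=O(h).\tag{6}$$

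**Step 3: orthogonal blocks.** In chart $i$, define $U_i$ through the unitary Fourier transform by
$$(U_if)(\alpha,\beta)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}|\zeta|^{(d-1)/2}\hat f(-\zeta\alpha,\zeta)\,e^{\mathrm i\zeta\beta}\,d\zeta,\qquad(\alpha,\beta)\in\mathbb R^{d-1}\times\mathbb R .$$
A change of variables shows that $U_i$ is an isometry of real $L^2(\mathbb R^d)$.

Let $\Omega=[-1,1]^{d-1}\times\mathbb R$. Then $\|\mathbf 1_\Omega U_if\|^2$ is the energy of $\hat f$ on the cone where the $i$-th frequency is largest in absolute value. These cones partition frequency space, so $\mathcal Uf=(\mathbf 1_\Omega U_if)_{i\le d}$ is also an isometry.

For $v=(v',v_d)$ we have $\widehat{S_vG}(\xi',\zeta)=h^{1/2}e^{-\mathrm i\zeta v_d}\hat G(\xi'+\zeta v',h\zeta)$. Substituting gives
$$U_iS_vG=h^{-d/2}\,(U_iG)\big((\cdot-v)/h\big).\tag{7}$$
Thus functions supported on crossing slabs become functions localized near their own parameters.

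Let $T$ be a large multiple of $2^L$. Tile $\mathbb R^d$ by the blocks $Q=\theta_Q+[0,Th)^d$ with $\theta_Q\in Th\mathbb Z^d$. For $v\in Q\subset\Theta$ in chart $i$, let $m'_v$ have $i$-th component $\mathbf 1_QU_iS_vG_{\theta_Q,z}$ and all other components zero. Set $m'_v=0$ for the $o(D)$ remaining $v$. Since $Q\subset\Omega$, the two isometries and (7) give
$$\|\mathcal US_vG_{\theta_Q,z}-m'_v\|^2=\int_{\mathbb R^d\setminus(Q-v)/h}(U_iG_{\theta_Q,z})^2 .$$

The functions $U_iG_{\theta,z}$ with $\theta\in\Theta$ form a compact subset of $L^2$ that does not depend on $T$. Their tails are therefore uniformly small. For all but a fraction $O(T^{-1/2})$ of the $v\in Q$, the set $(Q-v)/h$ contains the centered ball of radius $\sqrt T$. Together with (6), this gives
$$\lim_{T\to\infty}\limsup_{h\to0}\frac1D\sum_v\|\mathcal U(\phi m_v)-m'_v\|^2=0 .$$
The norms of the $m'_v$ are bounded independently of $T$. So for a large fixed $T$ we may use $(m'_v)$ at a cost of at most $\eta$.

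**Step 4: summing over blocks.** By Lagrange duality,
$$Z(K(m'))=\inf_{s>0}\big\{s+r\operatorname{dist}(W,sK(m')^\circ)\big\}.$$
Different blocks and charts span orthogonal subspaces, so the squared distance is a sum over them. By (7) and periodicity, the family of block $Q$ is isometric to
$$\big\{\mathbf 1_{[0,T)^d}\,(U_iG_{\theta_Q,z})(\cdot-z):\ z\in2^{-L}\mathbb Z^d\cap[0,T)^d\big\}.$$
Its Gram matrix $\Sigma_i(\theta_Q)$ is a continuous function of $\theta_Q$ that does not involve $h$. The expected contribution of the block is $\varphi_i(\theta_Q,s)$, where
$$\varphi_i(\theta,s)=\mathbb E\operatorname{dist}^2\big(W,\{y:\|\Sigma_i(\theta)^{1/2}y\|_\infty\le s\}\big).$$
This is continuous in $\theta$ for $s>0$. Indeed, limits of feasible points are feasible, and a slightly contracted feasible point stays feasible for nearby matrices. Dominated convergence then applies.

Riemann sums now give
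$$r^2\,\mathbb E\operatorname{dist}^2(W,sK(m')^\circ)\to T^{-d}\sum_i\int_\Theta\varphi_i(\theta,s)\,d\theta=:\Psi(s)^2 .$$
The variable $r\operatorname{dist}(W,sK(m')^\circ)$ has variance at most $1/D$, so it tends to $\Psi(s)$ in probability. It is nonnegative and nonincreasing in $s$, so the infimum can be approximated on a finite grid. Hence $Z(K(m'))$ tends to $c(\eta):=\inf_{s>0}\{s+\Psi(s)\}$. Since its variance vanishes, so does $\omega(K(m'))-c(\eta)$.

We have shown that $|\omega(K_h)-c(\eta)|\le4\eta$ with probability tending to one, where $c(\eta)$ depends only on $P$ and $\eta$. Consequently $|c(\eta)-c(\eta')|\le4\eta+4\eta'$. The limit $c_0=\lim_{\eta\to0}c(\eta)$ exists, and $\omega(K_h)\to c_0$.

### B.3 Positivity of the limit

We use the embedding $\|f\|_K\le C\|f\|_{H^{(d+3)/2}(\mathbb R^d)}$ for $f\in C_c^\infty$ [19], whose proof is short. Fourier inversion in polar coordinates gives $f(x)=C\int_{S^{d-1}}g_e(e\cdot x)\,de$ with $\hat g_e(\zeta)=|\zeta|^{d-1}\hat f(\zeta e)$. Plancherel gives $\int\|g_e\|_{H^2}^2\,de\le C\|f\|_{H^{(d+3)/2}}^2$. On a bounded interval, Taylor's formula writes $g_e$ as a superposition of ReLUs of total mass at most $C\|g_e\|_{H^2}$.

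Take $0\ne\chi\in C_c^\infty((0,1)^d)$ and let $\chi_j=\chi(\cdot/h-j)$ for $j\in\mathbb Z^d$. Then $\sum_jP\chi_j^2\to\int\chi^2$. This sum has $O(D)$ nonzero terms, each $O(1/D)$, so at least $cD$ terms exceed $2c/D$. Since $n/D\to\infty$, Chebyshev's and Markov's inequalities show that, with probability tending to one, half of these satisfy $P_n\chi_j^2\ge c/D$.

For $f=\sum_j\mu_j\chi_j$ over those indices, disjoint supports and interpolation between integer Sobolev orders give
$$\|f\|_{K_h}\le Ch^{3/2}\|f\|_{H^{(d+3)/2}}\le C|\mu|\le C\sqrt D\,\|f\|_n .$$
So $K_h$ contains a ball of radius $r/C$ in a subspace of dimension at least $cD/2$. Hence $c_0>0$, and Proposition 3.1 is proved. ∎

## C The fit to pure noise

Throughout, $1\ll D\ll n$. Let $u_0=\mathrm{prox}(\varepsilon)$, and define
$$F_\lambda(u)=\|u\|_n^2-2\langle\varepsilon,u\rangle_n+2\lambda\|u\|_K,\qquad\Gamma(\lambda)=-\min F_\lambda=\|u_0\|_n^2 .$$
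Write $\varepsilon=\sigma n^{-1/2}W$. By (2), $u_0=\sigma n^{-1/2}\hat W$, where $\hat W=W-\mathrm{proj}_{K_h^\circ}W$.

**Lemma C.1.** *For each fixed $\kappa>0$, $\ \Gamma(\kappa\lambda)/\mathsf R\to\kappa^{-2d/3}$ in $L^1$. Given inputs in $\mathcal S$, the bound $\|\hat W\|_{K_h}\le CD$ holds with probability at least $1/2$.*

*Proof.* It suffices to take $\kappa=1$. By duality,
$$Y:=r\|\hat W\|_n=\max_{\|f\|_n\le r}\{\langle W,f\rangle_n-\|f\|_{K_h}\}=\max_{b\ge0}\{Z(bK_h)-b\}.$$
Proposition 3.1 at resolution $hb^{-2/(d+3)}$ gives $Z(bK_h)\to c_0b^{d/(d+3)}$ in probability. The functions $b\mapsto Z(bK_h)-b$ are concave, and their limit has a unique interior maximum. Hence
$$Y\to\max_{b\ge0}\{c_0b^{d/(d+3)}-b\}=\sqrt{c_P}.$$

On $\mathcal S$, Lemma B.1(a) gives $\omega(bK_h)\le Cb^{q/2}$ for $b\ge1$. So for a large constant $b_0$, we have $Z(b_0K_h)<b_0$ with conditional probability at least $3/4$. On that event, concavity gives $Z(bK_h)<b$ for all $b\ge b_0$. Then $Y\le b_0$, and if $\hat W\neq0$ the maximizer $f=r\hat W/\|\hat W\|_n$ has $\|f\|_{K_h}\le b_0$. Thus $\|\hat W\|_{K_h}\le b_0^2D$.

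On $\mathcal S$ the conditional median of $Y$ is bounded, so Gaussian concentration makes $Y^2\mathbf 1_{\mathcal S}$ uniformly integrable. Off $\mathcal S$, use $\Gamma(\lambda)\le\|\varepsilon\|_n^2$ and $\mathbb P(\mathcal S^c)\le n^{-2}$. ∎

Next we show that the fit is spread over the sample. Let $\operatorname{Var}_i$ denote the variance over $\varepsilon_i$ alone.

**Lemma C.2.** *For each $\eta>0$ there is a random vector $\xi$ such that, for large $n$,*
$$\mathbb E\|u_0-\xi\|_n^2\le\eta\mathsf R,\qquad\frac1n\sum_i\mathbb E\xi_i^4\le C_\eta\mathsf R^2,\qquad\frac1n\sum_i\mathbb E\operatorname{Var}_i\xi_i\le C_\eta\mathsf R^2 .$$

*Proof.* Set $\xi=0$ off $\mathcal S$, and condition on inputs in $\mathcal S$. Let $\Phi$ be the matrix with entries $m_v(x_i)/\sqrt n$. Let $\Pi$ be the spectral projection of $\Phi\Phi^\top$ onto the eigenvalues in $[\delta,\infty)$. By (5),
$$\Pi_{ii}\le\delta^{-1}(\Phi\Phi^\top)_{ii}\le\frac{C_LD}{\delta n},\qquad\sum_v\|(I-\Pi)m_v\|_n^2\le C_L\delta D .$$
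Given $\eta'>0$, Lemmas B.1(b) and A.3 let us choose $L$ and then $\delta$ so that $\tau((I-\Pi)K_h)\le\eta'$. Put $\xi=\Pi u_0$.

Fix $t\in(0,1]$. By Lemma C.1, with probability at least $1/2$ the vector $(I-\Pi)\hat W$ lies in a union of at most $\exp(\eta't^{-q}D)$ fixed balls of radius $Ct\sqrt D$. One of these balls, with center $g$, has probability at least $\frac12\exp(-\eta't^{-q}D)$. The function $\|(I-\Pi)\hat W-g\|_n$ is 1-Lipschitz in $W$, so concentration gives
$$\mathbb E\|(I-\Pi)\hat W-g\|_n^2\le C(t^2+\eta't^{-q})D+C .$$
Since $\hat W$ is odd in $W$, it is centered, and the same bound holds with $g=0$. Choosing $t$ and then $\eta'$ proves the first claim.

Each $\xi_i$ is a centered $\sqrt{\Pi_{ii}}$-Lipschitz function of $\varepsilon$, in the standard Euclidean norm $|\cdot|$. This proves the second claim.

For the third, let $J$ be the Jacobian of $\mathrm{prox}$ at $\varepsilon$, so that $\|J\|_{\rm op}\le1$. The Poincaré inequality bounds $\sum_i\mathbb E\operatorname{Var}_i\xi_i$ by $\sigma^2\,\mathbb E\sum_i(\Pi J)_{ii}^2$. Moreover,
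$$\sum_i(\Pi J)_{ii}^2\le\sum_i\Pi_{ii}|\Pi Je_i|^2\le\big(\max_i\Pi_{ii}\big)\operatorname{tr}\Pi\le C_\eta\frac{D^2}n.\qquad∎$$

## D Proof of Theorem 3.2

In D.1 and D.2, $\hat f$ minimizes (1) with unrestricted width. Section D.3 restores the width constraint.

### D.1 In-sample risk and norm

Choose a deterministic network $g$ that attains $\mathsf B_\lambda$ up to $1/n$. Put $u=\hat u-g$ and $\Delta=F_\lambda(u)-F_\lambda(u_0)$. Strong convexity gives $\|u-u_0\|_n^2\le\Delta$. Comparing $\hat u$ with $g+u_0$ in (2) gives
$$\Delta\le2\langle f_*-g,u-u_0\rangle_n+4\lambda\|g\|_K .$$
Therefore
$$\|u-u_0\|_n^2\le\Delta\le4\|f_*-g\|_n^2+8\lambda\,\mathrm{pn}(g).\tag{8}$$
Under Assumption 2 we have $\mathbb E\Delta=o(\mathsf R)$, and hence
$$\mathbb E\|\hat u-f_*-u_0\|_n^2=o(\mathsf R).\tag{9}$$
By Lemma C.1, $\|\hat u-f_*\|_n^2/\mathsf R\to1$ in $L^1$.

For $\kappa>0$, the inequality $F_{\kappa\lambda}(u)\ge-\Gamma(\kappa\lambda)$ reads
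$$2(\kappa-1)\lambda\|u\|_K\ge\Gamma(\lambda)-\Gamma(\kappa\lambda)-\Delta.\tag{10}$$
The right side is $(1-\kappa^{-2d/3}+o_{\mathbb P}(1))\mathsf R$. Letting $\kappa\to1$ from each side yields $\lambda\|u\|_K\sim d\mathsf R/3$. Since $|\mathcal N-\|u\|_K|\le\mathrm{pn}(g)=o(\mathsf N)$, we get $\mathcal N\sim\mathsf N$.

### D.2 Test risk

This section uses only (9), the bound $\mathcal N=O_{\mathbb P}(\mathsf N)$, and Appendix C.

**Upper bound in mean.** Add a sample $(x_{n+1},y_{n+1})$ and consider (2) with weight decay $n\lambda/(n+1)$. This enlarged problem satisfies the same assumptions, and its $\mathsf R$ is asymptotically the same.

Hold everything fixed except the new label $y$, and let $\mu(y)$ be the fitted value at $x_{n+1}$. The function $\mu$ is nondecreasing and 1-Lipschitz. Let $z=\hat f(x_{n+1})$ be the prediction of the network trained on the first $n$ samples. When $y=z$, that network also solves the enlarged problem, so $\mu(z)=z$. It follows that $\mu(y)$ always lies between $y$ and $z$. Taking $y_0=[z]_M$, we obtain $[\mu(y_0)]_M=[z]_M$.

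The label $y_{n+1}$ falls on each side of $y_0$ with conditional probability at least $\pi_0=\mathbb P(\varepsilon_1\ge2M)>0$. Let $\bar\mu$ be the conditional mean of $\mu(y_{n+1})$. Monotonicity gives
$$\pi_0(\mu(y_0)-\bar\mu)^2\le\operatorname{Var}_{n+1}\mu(y_{n+1}).$$
Consequently,
$$\mathbb E\big([z]_M-[\mu(y_{n+1})]_M\big)^2\le(1+\pi_0^{-1})\,\mathbb E\operatorname{Var}_{n+1}\mu(y_{n+1}).$$

By exchangeability, the last expectation is the average of $\mathbb E\operatorname{Var}_i\hat u_i$ in the enlarged problem. By (9) and Lemma C.2, it is at most $(C\eta+o(1))\mathsf R$ for every $\eta$, so it is $o(\mathsf R)$. Exchangeability and D.1 also give
$$\mathbb E\big(\mu(y_{n+1})-f_*(x_{n+1})\big)^2=(1+o(1))\mathsf R .$$
Clipping does not increase the distance to $f_*(x_{n+1})$. The triangle inequality in $L^2$ yields $\mathbb E\mathcal R\le(1+o(1))\mathsf R$.

**Lower bound in probability.** Fix $T,C_1>0$. Since $\mathsf R\to0$ and $M>\|f_*\|_\infty$, for large $n$ we have
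$$\mathcal R/\mathsf R\ge P\min\{(\hat f-f_*)^2/\mathsf R,\,T\}.$$
Consider the functions $\min\{(f-f_*)^2/\mathsf R,T\}$ with $\mathrm{pn}(f)\le C_1\mathsf N$. They are bounded by $T$. Since $\mathsf Nh^{3/2}r\asymp\sqrt{\mathsf R}$, Lemma B.1(a) shows that on $\mathcal S$ their $L^2(P_n)$ entropy at any fixed radius is $O(D)=o(n)$. Symmetrization and the maximal inequality for a finite class then give $\sup|P-P_n|=o_{\mathbb P}(1)$ over this class.

As $C_1$ is arbitrary, we may replace $P$ by $P_n$ in the lower bound. The map $z\mapsto\min\{|z|,\sqrt{T\mathsf R}\}$ is 1-Lipschitz, and $\min\{z^2,a\}\ge z^2-z^4/a$. With $\xi$ from Lemma C.2, we obtain
$$\sqrt{\mathcal R}\ge\Big(\|\xi\|_n^2-\frac{P_n\xi^4}{T\mathsf R}\Big)_+^{1/2}-\|\hat u-f_*-\xi\|_n-o_{\mathbb P}(\sqrt{\mathsf R}).$$
Let $n\to\infty$, then $T\to\infty$, then $\eta\to0$. This gives $\mathcal R/\mathsf R\ge1-o_{\mathbb P}(1)$.

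Thus $\mathbb E(1-\mathcal R/\mathsf R)_+\to0$. Combined with the upper bound in mean, this proves $\mathcal R/\mathsf R\to1$ in $L^1$.

### D.3 Finite width

Let $k(y)$ be the least $k$ such that $\hat u=\sum_{j\le k}\alpha_jg_j$, with atoms $g_j$, coefficients $\alpha_j>0$, and $\sum_j\alpha_j=\|\hat u\|_K$. Optimality in (2) gives $\langle y-\hat u,g_j\rangle_n=\lambda$ for each $j$.

These atoms are linearly independent. A relation $\sum_j\beta_jg_j=0$ would force $\sum_j\beta_j=0$, and moving $\alpha$ along $\beta$ would remove an atom. In particular, $k(y)\le n$.

For small $\beta$, the optimality conditions show that
$$\mathrm{prox}\Big(y+\sum_j\beta_jg_j\Big)=\hat u+\sum_j\beta_jg_j .$$
So the Jacobian, where it exists, is the identity on a subspace of dimension $k(y)$. Its quadratic form is nonnegative by monotonicity, so $k(y)\le\operatorname{div}\mathrm{prox}(y)$ almost everywhere. Stein's identity gives
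$$\sigma^2\,\mathbb Ek(y)\le n\,\mathbb E\langle\varepsilon,u\rangle_n .$$

From $F_\lambda(u)\ge-\Gamma(\lambda)$, and from (10) with $\kappa=1/2$,
$$2\langle\varepsilon,u\rangle_n\le\|u\|_n^2+2\lambda\|u\|_K+\Gamma(\lambda),\qquad\lambda\|u\|_K\le\Gamma(\lambda/2)+\Delta.\tag{11}$$
Whenever $\mathbb E\Delta=O(\mathsf R)$, it follows that $\mathbb Ek(y)=O(D)$.

If $p\gg D$, then $k(y)\le p$ with probability tending to one. On that event, every global minimizer at width $p$ is also a minimizer with unrestricted width. Off the event, replace it by a minimizer of width $n$, and apply D.1 and D.2. This proves Theorem 3.2. ∎

## E Proof of Theorem 4.1

**Lemma E.1.** *Let $f_*$ be a teacher, let $\mathcal O$ be an open subset of the unit sphere containing all $\pm w_j^*$, and let $C_1,\eta>0$. Every network with $\mathrm{pn}(f)\le C_1$ that is close enough to $f_*$ in $L^2(P)$ carries path norm at least $N_*-\eta$ on neurons with direction in $\mathcal O$.*

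*Proof.* Represent networks by signed measures on the unit sphere. If the claim fails, weak compactness gives a measure $\mu$ with $|\mu|(\mathcal O)\le N_*-\eta$ and $\int(w\cdot\tilde x)_+\,d\mu=f_*(x)$ on $\operatorname{supp}P$.

Let $e$ be a unit normal to the $j$-th teacher hyperplane. Let $x$ be a point of that hyperplane in the interior of $\operatorname{supp}P$. Dominated convergence gives
$$\lim_{t\downarrow0}\frac{f_*(x+te)+f_*(x-te)-2f_*(x)}t=\int|w\cdot(e,0)|\,\mathbf 1\{w\cdot\tilde x=0\}\,d\mu(w).$$
By Fubini's theorem, for almost every such $x$ only $w=\pm w_j^*$ contribute. The same computation applies to the teacher's own measure, so $\mu(\{\pm w_j^*\})=a_j^*$. Hence $|\mu|(\mathcal O)\ge N_*$, a contradiction. ∎

**Proof of (ii).** By passing to subsequences, we may assume that $\lambda\ll\lambda_c$ or $\lambda\asymp\lambda_c$. In the first case $\mathsf N\to\infty$, and Theorem 3.2 applies. So assume $\lambda\asymp\lambda_c$, which means $\mathsf R\asymp\lambda$.

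Take $g=f_*$ in D.1. Then (8) gives
$$\|u-u_0\|_n^2\le\Delta\le8\lambda N_*.\tag{12}$$
By D.3 we may take the width unrestricted. By (11) and (12), both $\mathcal N$ and $\|u\|_n^2/\lambda$ are $O_{\mathbb P}(1)$. Path-norm balls are totally bounded in the uniform norm on $\operatorname{supp}P$. The uniform law of large numbers therefore gives $\|\hat f-f_*\|_{L^2(P)}\to0$ in probability.

Fix a large $C_1$ and a small $\eta$. Define
$$S(E,t)=\sup\{\langle\varepsilon,v\rangle_n/\lambda:\ v\in E,\ \|v\|_n\le t\sqrt\lambda\}.$$
This equals $sZ(s^{-1}h^{-3/2}E)$ with $s=t\sqrt\lambda\,h^{-3/2}/r\asymp t$. By Lemmas A.2 and B.1(a),(c), and the variance bound for $Z$, we can choose $\mathcal O\supset\{\pm w_j^*\}$ so that, with probability tending to one,
$$S(bK+C_1K_{\mathcal O},t)\le S(bK,t)+\eta\tag{13}$$
for all $b,t$ in the finite grid $\eta\mathbb Z\cap(0,C_1+1]$.

Work on the event where $\mathcal N+N_*\le C_1$ and $\|u\|_n\le C_1\sqrt\lambda$. By Lemma E.1, outside an event of vanishing probability, $u\in bK+C_1K_{\mathcal O}$ for a grid point $b\le\mathcal N-N_*+2\eta$. Round $\|u\|_n/\sqrt\lambda$ up to a grid point $t$. By (13) there is $v\in bK$ with
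$$\|v\|_n\le\|u\|_n+\eta\sqrt\lambda,\qquad\langle\varepsilon,v\rangle_n\ge\langle\varepsilon,u\rangle_n-\eta\lambda .$$
Use $F_{\kappa\lambda}(v)\ge-\Gamma(\kappa\lambda)$, and let $\eta\to0$ and then $C_1\to\infty$. For each fixed $\kappa>0$, this gives
$$\Lambda_\kappa:=\|u\|_n^2-2\langle\varepsilon,u\rangle_n+2\kappa\lambda(\mathcal N-N_*)\ge-\Gamma(\kappa\lambda)-o_{\mathbb P}(\lambda).$$
In the other direction, compare $\hat u$ with $f_*+u_0$ in (2). Strong convexity gives
$$\Lambda_1+\|u-u_0\|_n^2\le-\Gamma(\lambda).$$

Taking $\kappa=1$ shows that $\|u-u_0\|_n^2=o_{\mathbb P}(\mathsf R)$. By (12) this also holds in mean, which is (9). Section D.2 then gives $\mathcal R\sim\mathsf R$. Finally,
$$2(\kappa-1)\lambda(\mathcal N-N_*)=\Lambda_\kappa-\Lambda_1\ge\Gamma(\lambda)-\Gamma(\kappa\lambda)-o_{\mathbb P}(\lambda).$$
Letting $\kappa\to1$ from each side gives $\mathcal N-N_*\sim\mathsf N$.

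**Proof of (i).** Since $k(y)\le n\le p$, the width constraint is inactive. The penalty at the optimum, $\mathcal N$, is nonincreasing in $\lambda$. Part (ii) at weight decay $\kappa\lambda_c$ therefore gives
$$\mathcal N\le N_*+C\kappa^{-(2d+3)/3}+o_{\mathbb P}(1)$$
for every fixed $\kappa$. Hence $\mathcal N\le N_*+o_{\mathbb P}(1)$, and clipping is inactive with probability tending to one.

The network $\hat f$ minimizes the training error among networks of path norm at most $\mathcal N$. The uniform law of large numbers on the ball of radius $N_*+1$ gives $\mathcal R=\mathsf A(\mathcal N)+o_{\mathbb P}(1)$.

The function $\mathsf A$ is convex and vanishes at $N_*$. By Lemma E.1 it is positive on $[0,N_*)$. It is therefore strictly decreasing on $[0,N_*]$. ∎
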